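\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem*{remark}{Remark}

\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Zd}{\mathcal{Z}^{\dagger}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Br}{\mathrm{Br}^{\sigma}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\umax}{u_{\max}}

\title{Equilibrium Selection under Episodic Hypothesis Testing:\\ A Proof by One Change of Clock}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, elementary proof of the equilibrium selection theorem of Yang and Wu (2025). The theorem says that, in a finite game, learning with episodic hypothesis testing and utility-dependent exploration selects exactly those consistent states at which the lowest transformed utility is highest. The original proof uses regular perturbations and resistance trees. We instead run the process, at each state, on the clock of the player who is quickest to revise. The rescaled process has a limit that is irreducible on the whole state space, and the theorem follows by undoing the rescaling. The argument also gives the exact order of the stationary probability of every state.
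\end{abstract}

\section{Introduction}

Why does a learning rule favor some equilibria of a game over others? \citet{YW} answer this question for players who test their beliefs against observed play and who experiment more often when their utility is low. As experimentation becomes rare, the process concentrates on the states with accurate beliefs that maximize the lowest transformed utility among the players. This paper proves their theorem by a one-page argument that uses a single textbook fact about Markov chains.

Learning by hypothesis testing originates with \citet{FY}, and \citet{Jindani} used it to select efficient equilibria of two-player repeated games. The standard tool for selection results is the resistance-tree theorem of \citet{Young}, which descends from \citet{FW}; see \citet{PY} for a typical application. There are several general alternatives. \citet{Ellison} compares the difficulty of leaving a basin of attraction with that of entering it. \citet{LM} compare recurrent classes joined by least-resistance transitions through their exit resistances. \citet{WG} and \citet{BL} compute the limiting distribution recursively, by merging states and rescaling time.

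The proof of \citet{YW} has four stages. It finds the exact order of every transition probability, classifies the recurrent classes of the unperturbed chain, computes the least path resistance between any two classes, and applies Young's theorem, which itself rests on the Markov chain tree theorem. The only later proof we know, for the extension to Markov games by \citet{WW}, follows the same plan. Substituting one of the general alternatives for Young's theorem would still mean importing a theory of perturbed chains and checking its hypotheses. The proof below needs none of the four stages and no such theory.

The idea is as follows. Let $\xi$ be the exploration parameter. At a state $z$, the player who is quickest to revise does so with probability of order $\xi^{r(z)}$, where $r(z)$ is the lowest transformed utility if all beliefs are accurate, and zero otherwise. We speed up the process at $z$ by the factor $\xi^{-r(z)}$. On the new clock, any state leads to any other in at most two moves whose rates do not vanish: the quickest player makes everyone's belief inaccurate, and then everyone resamples. All states therefore receive comparable shares of time on the new clock. On the original clock their shares are comparable to $\xi^{-r(z)}$, up to normalization, and the maximizers of $r$ prevail.

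Both ingredients have precedents. The two-move path is taken from \citet{YW}, and a similar device appears in \citet{FY}. State-dependent rescaling is the classical relation between a chain and its jump chain, and \citet[Lemma~3.2]{WG} use it in computing stochastically stable distributions. Our contribution is to observe that one explicit rescaling, applied to consistent and inconsistent states together, already has an irreducible limit, so that no state has to be merged or eliminated.

We use no lemma of \citet{YW}. The two preliminary facts that we need, an error bound for the test and the existence of a consistent state, are proved in Appendices~\ref{app:test} and~\ref{app:exist}. As in their paper, these come from Hoeffding's inequality and Brouwer's theorem.

\section{Model and Preliminaries}

The model and its notation are those of \citet{YW}.

\subsection{The Game and the Beliefs}

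There is a set $I$ of $n\ge2$ players. Player $i$ has a finite action set $A_i$, a simplex $\Delta_i$ of mixed strategies, and a payoff function $u_i$ on $A=\prod_j A_j$, with multilinear extension $U_i$ to $\Delta=\prod_j\Delta_j$. We write
\[
A_{-i}=\prod_{j\ne i}A_j,\qquad K=\max_i|A_i|,\qquad \umax=\max_{i,a}|u_i(a)|.
\]
For a positive integer $M$, let $\Delta_j^M$ consist of the points of $\Delta_j$ whose coordinates are multiples of $1/M$. A \emph{belief} of player $i$ is an element $b_i=(b_{ij})_{j\ne i}$ of $\B_i=\prod_{j\ne i}\Delta_j^M$.

\begin{definition}[Smooth best response and state]
Given $\sigma>0$, the smooth best response to $x\in\prod_{j\ne i}\Delta_j$ is the strategy $\Br_i(x)$ that plays $a_i$ with probability proportional to $\exp(U_i(a_i,x)/\sigma)$. A \emph{state} is a pair $z=(b,\pi)$ with $b_i\in\B_i$ and $\pi_i=\Br_i(b_i)$ for all $i$. The finite set of states is denoted by $\Z$.
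\end{definition}

\subsection{The Hypothesis Test}\label{sec:test}

A profile of opponents' strategies can be viewed as a vector in two ways: by stacking its components, or by forming their product distribution on $A_{-i}$. We call the resulting Euclidean distances \emph{stacked} and \emph{joint}. They agree when $n=2$, and both occur in \citet{YW}. Throughout, $\|\cdot\|_2$ may be either one, provided the same choice is made everywhere.

Fix a tolerance $\tau>0$. Player $i$ is \emph{consistent} at $z=(b,\pi)$ if $\|b_i-\pi_{-i}\|_2\le\tau$. From $T$ independent rounds of play under $\pi$, the player forms the vector $\hat\pi_{-i}$ of the opponents' empirical frequencies, stacked or joint. The test at level $\alpha\in(0,1)$ rejects when
\begin{equation}\label{eq:test}
\|\hat\pi_{-i}-b_i\|_2>\tau+\delta_i,\qquad \delta_i=\sqrt{\frac{|A_{-i}|}{2T}\ln\frac2\alpha}.
\end{equation}
Its verdict is \emph{wrong} if it rejects although $i$ is consistent, or does not reject although $i$ is inconsistent.

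\begin{proposition}\label{prop:test}
Suppose that
\begin{equation}\label{eq:T}
T\ge\frac{2|A_{-i}|\ln(2/\alpha)}{(\|b_i-\pi_{-i}\|_2-\tau)^2}
\quad\text{whenever a player $i$ is inconsistent at a state $(b,\pi)$.}
\end{equation}
Then, at every state, the verdict of each player $i$ is wrong with probability at most $|A_{-i}|\,\alpha$.
\end{proposition}

Appendix~\ref{app:test} contains the proof. The factor $|A_{-i}|$, which is absent from the corresponding statement of \citet{YW}, comes from a union bound and has no effect on what follows.

\section{Learning Dynamics and Stochastically Stable Set}

\subsection{Learning Dynamics}

Player $i$ has a testing probability $\gamma_i\in(0,1]$, an increasing transformation $f_i:\mathbb R\to(0,\infty)$, and a resampling kernel $\psi_i$ on $\B_i$ with all entries $\psi_i(b_i'\mid b_i)\ge\lambda>0$. Fix a constant
\begin{equation}\label{eq:ubar}
\bar u>\max_{\pi\in\Delta}\sum_{i\in I}f_i(U_i(\pi)).
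\end{equation}
Given $\xi\in(0,1)$, time is divided into epochs of $T$ rounds, where $T$ satisfies \eqref{eq:T} with $\alpha=\xi^{\bar u}$. In an epoch that starts at $z=(b,\pi)$, the profile $\pi$ is played in every round. Then each player $i$, using independent private randomness, acts as follows.
\begin{itemize}
\item With probability $\gamma_i$, the player runs the test \eqref{eq:test} on the data of the epoch.
\item After a rejection, the player resamples. After a test without rejection, the player resamples with probability $\xi^{f_i(U_i(\pi_i,b_i))}$.
\item A player who resamples draws a belief from $\psi_i(\cdot\mid b_i)$ and adopts the smooth best response to it. Any other player keeps $(b_i,\pi_i)$.
\end{itemize}
This defines a transition matrix $P^\xi$ on $\Z$. Whatever the data, all players may resample, so every entry of $P^\xi$ is positive. Hence $P^\xi$ has a unique stationary distribution $\mu^\xi$.

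\subsection{Characterization of the Stable Set}

\begin{definition}[Consistent and stochastically stable states]
A state is \emph{consistent} if every player is consistent at it. A state $z$ is \emph{stochastically stable} if $\lim_{\xi\to0}\mu^\xi_z$ exists and is positive. These two sets of states are denoted by $\Zd$ and $\Z^*$.
\end{definition}

\begin{assumption}\label{as:1}
For some $\epsilon>0$,
\[
\sigma\le\frac{\epsilon}{2\ln K},\qquad
\tau\le\frac{\epsilon\sigma}{2|A|^{3/2}\umax},\qquad
M\ge\frac{nK}{\tau}\Bigl(1+\frac{n\sqrt K\,|A|\,\umax}{\sigma}\Bigr).
\]
\end{assumption}

\begin{proposition}\label{prop:exist}
Under Assumption~\ref{as:1}, $\Zd$ is non-empty. At a consistent state, no player can gain more than $\sigma\ln K+2\umax\sqrt{|A|}\,\tau$ by deviating.
\end{proposition}

Appendix~\ref{app:exist} contains the proof. The second statement explains why consistent states are approximate equilibria, and is not used again.

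\begin{assumption}\label{as:2}
For every player $i$ and all beliefs $b_{-i}$ of the others, there is $\tilde b_i\in\B_i$ such that no player is consistent at the state with beliefs $(\tilde b_i,b_{-i})$.
\end{assumption}

To state the theorem, define the \emph{revision exponents} at $z=(b,\pi)$ by
\[
r_i(z)=\begin{cases}f_i(U_i(\pi_i,b_i))&\text{if $i$ is consistent at $z$},\\ 0&\text{otherwise},\end{cases}
\qquad r(z)=\min_{i\in I}r_i(z),
\]
and let $r^*=\max_{z\in\Z}r(z)$.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:1} and~\ref{as:2}, for every $z\in\Z$ the ratio $\mu_z^\xi/\xi^{\,r^*-r(z)}$ has a finite positive limit as $\xi\to0$. In particular,
\begin{equation}\label{eq:main}
\Z^*=\Bigl\{(b,\pi)\in\Zd \Bigm| \min_{i\in I}f_i(U_i(\pi_i,b_i))=\max_{(b',\pi')\in\Zd}\,\min_{i\in I}f_i(U_i(\pi_i',b_i'))\Bigr\}.
\end{equation}
\end{theorem}

Equation~\eqref{eq:main} is Theorem~1 of \citet{YW}. The first assertion adds the rate at which each remaining state disappears.

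\begin{remark}
\normalfont The hypotheses correspond to those of \citet{YW} as follows.

(i) Their Assumption~1 is printed with $\max u_i(a)$, which their proof uses as a bound on $|u_i(a)|$, so we have written $\umax$. Nothing is lost by this. We use the assumption only to obtain $\Zd\ne\emptyset$, without which the maximum in \eqref{eq:main} is undefined.

(ii) Their Assumption~2 asks for a belief $\tilde b_i$ with
\begin{equation}\label{eq:YW2}
\|\tilde b_i-\pi_{-i}\|_2>\tau\quad\text{and}\quad\|\Br_i(\tilde b_i)-b_{ji}\|_2>\tau\ \text{ for all }j\ne i.
\end{equation}
Their proof passes from \eqref{eq:YW2} to our Assumption~\ref{as:2} through the inequality $\|\pi_{-j}-b_j\|_2\ge\|\pi_i-b_{ji}\|_2$. This inequality is immediate for the stacked distance, and so for both distances when $n=2$. For the joint distance with $n\ge3$ it can fail, and Appendix~\ref{app:norm} shows that \eqref{eq:main} can then be false under \eqref{eq:YW2}. Thus Theorem~\ref{thm:main} contains their theorem for the distance that their proof uses, and supplies a valid hypothesis for the other.
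\end{remark}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

We write down the transition probabilities, rescale each row, and then undo the rescaling. The only result on Markov chains that we need is that an irreducible stochastic matrix on a finite set has exactly one stationary distribution, and that this distribution is positive everywhere \citep[Section~1.5]{LP}.

\subsection{One Epoch}

Fix $z=(b,\pi)$ and $z'=(b',\pi')$. If the tests were replaced by correct verdicts, the players would resample independently, player $i$ with probability $\gamma_i\xi^{r_i(z)}$. Run this ideal update and the actual update with the same private randomness. They agree unless some verdict is wrong, so Proposition~\ref{prop:test} gives
\begin{equation}\label{eq:P}
P^\xi_{zz'}=\prod_{i\in I}\Bigl[\bigl(1-\gamma_i\xi^{r_i(z)}\bigr)\one\{b_i'=b_i\}+\gamma_i\xi^{r_i(z)}\psi_i(b_i'\mid b_i)\Bigr]+O(\xi^{\bar u}).
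\end{equation}
Since $(\pi_i,b_i)\in\Delta$ and every $f_j$ is positive, \eqref{eq:ubar} implies $\bar u>r(z)$. The error term is therefore $o(\xi^{r(z)})$.

\subsection{The Change of Clock}

Define
\[
L^\xi_{zz'}=\xi^{-r(z)}\bigl(P^\xi_{zz'}-\one\{z=z'\}\bigr).
\]

\begin{lemma}\label{lem:clock}
As $\xi\to0$, the matrix $L^\xi$ converges to a matrix $L$. For small $\kappa>0$, the matrix $Q=\mathrm{Id}+\kappa L$ is stochastic and irreducible.
\end{lemma}

\begin{proof}
Multiplied out, the product in \eqref{eq:P} equals $\one\{z=z'\}$ plus a fixed linear combination of the powers $\xi^{\sum_{i\in S}r_i(z)}$ with $\emptyset\ne S\subseteq I$. Each exponent is at least $r(z)$, so $L^\xi$ converges. The limit $L$ inherits zero row sums and non-negative off-diagonal entries, so $Q$ is stochastic for small $\kappa$.

The $i$th factor in \eqref{eq:P} is always at least $\gamma_i\lambda\xi^{r_i(z)}$, and it is at least $\lambda$ if $b_i'=b_i$. Hence, for $z'\ne z$,
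\begin{equation}\label{eq:edge}
Q_{zz'}>0\quad\text{whenever}\quad\sum_{i:\,b_i'\ne b_i}r_i(z)=r(z).
\end{equation}
Now take any two states $z,w$, and a player $i$ with $r_i(z)=r(z)$. By Assumption~\ref{as:2}, changing at most the belief of $i$ turns $z$ into a state $\tilde z$ with $r_j(\tilde z)=0$ for all $j$. Each of the moves $z\to\tilde z$ and $\tilde z\to w$ either stays in place or satisfies the condition in \eqref{eq:edge}. Thus $Q$ is irreducible.
\end{proof}

\subsection{Return to the Original Clock}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\nu$ be the stationary distribution of $Q$, and let $\nu^\xi$ be the probability vector with $\nu_z^\xi$ proportional to $\xi^{r(z)}\mu_z^\xi$. The equation $\mu^\xi P^\xi=\mu^\xi$ says that $\nu^\xi L^\xi=0$. By Lemma~\ref{lem:clock}, every limit point of $\nu^\xi$ as $\xi\to0$ is stationary for $Q$, and so equals $\nu$. Since the simplex is compact, $\nu^\xi\to\nu$. Solving for $\mu^\xi$, we obtain
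\[
\frac{\mu^\xi_z}{\xi^{\,r^*-r(z)}}=\frac{\nu_z^\xi}{\sum_{w\in\Z}\xi^{\,r^*-r(w)}\,\nu_w^\xi}\ \longrightarrow\ \frac{\nu_z}{\sum_{w:\,r(w)=r^*}\nu_w}\in(0,\infty).
\]
This proves the first assertion and shows that $\Z^*=\{z\mid r(z)=r^*\}$. Finally, $r$ vanishes off $\Zd$, while on $\Zd$ it equals $\min_i f_i(U_i(\pi_i,b_i))>0$. As $\Zd$ is non-empty by Proposition~\ref{prop:exist}, the maximizers of $r$ are the states in \eqref{eq:main}.
\end{proof}

\section{Concluding Remarks}

The proof separates the two halves of the max-min criterion. The minimum appears because the quickest player determines how long a state lasts. The maximum appears because all states are entered comparably often, so those that last longest take up almost all the time.

The argument asks little of the model. It does not use the monotonicity of $f_i$, and it works for any test whose error probability at $z$ is $o(\xi^{r(z)})$. In particular, \eqref{eq:ubar} can be weakened to $\bar u>r^*$, which involves no sum over players. Section~\ref{sec:proof} also applies to the Markov games of \citet{WW}, with discounted values in place of $U_i$, once a consistent state, a test with this accuracy, and the analogue of Assumption~\ref{as:2} are available.

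\appendix

\section{Proof of Proposition~\ref{prop:test}}\label{app:test}

By \eqref{eq:T}, the distance $\|b_i-\pi_{-i}\|_2$ is either at most $\tau$ or at least $\tau+2\delta_i$. By the triangle inequality, a wrong verdict therefore forces $\|\hat\pi_{-i}-\pi_{-i}\|_2\ge\delta_i$. The vector $\hat\pi_{-i}-\pi_{-i}$ has at most $|A_{-i}|$ coordinates that are not identically zero. In the stacked case this holds because players with one action contribute none, and a sum of integers that are at least $2$ is at most their product. So one of these coordinates has absolute value at least $t=\delta_i/\sqrt{|A_{-i}|}$.

An average of $T$ independent indicators deviates from its mean by $t$ or more with probability at most $2e^{-2Tt^2}$ \citep{Hoeffding}, and here this bound equals $\alpha$. Summing over the coordinates finishes the proof.\hfill$\square$

\section{Proof of Proposition~\ref{prop:exist}}\label{app:exist}

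We use two elementary bounds. First, replacing one factor at a time shows that product distributions satisfy
\begin{equation}\label{eq:prod}
\Bigl\|\bigotimes_j x_j-\bigotimes_j y_j\Bigr\|_1\le\sum_j\|x_j-y_j\|_1.
\end{equation}
Second, the map from a payoff vector $v$ to the distribution $q\propto e^{v/\sigma}$ is $(1/\sigma)$-Lipschitz from $\ell_\infty$ to $\ell_1$. Indeed, its derivative in a direction $h$ has $\ell_1$ norm $\mathbb E_q|h-\mathbb E_qh|/\sigma\le\sqrt{\mathrm{Var}_q(h)}/\sigma\le\|h\|_\infty/\sigma$.

\paragraph{Existence.} A continuous map of the compact convex set $\Delta$ to itself has a fixed point by Brouwer's theorem, so there is $\pi^*\in\Delta$ with $\pi_j^*=\Br_j(\pi^*_{-j})$ for all $j$. Round each coordinate of $\pi_j^*$ up or down to obtain $p_j\in\Delta_j^M$ with $\|p_j-\pi_j^*\|_1\le K/M$. Consider the state $(b,\pi)$ with $b_{ij}=p_j$ for all $i\ne j$. By \eqref{eq:prod}, the payoff vectors $U_j(\cdot,b_j)$ and $U_j(\cdot,\pi^*_{-j})$ differ by at most $\umax nK/M$ in $\ell_\infty$. Hence $\|\pi_j-\pi_j^*\|_1\le\umax nK/(\sigma M)$. For either distance,
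\[
\|b_i-\pi_{-i}\|_2\le\sum_{j\ne i}\|p_j-\pi_j\|_1\le\frac{nK}{M}\Bigl(1+\frac{n\umax}{\sigma}\Bigr)\le\tau,
\]
so this state is consistent.

\paragraph{Gain from deviating.} Let $(b,\pi)$ be any consistent state, and let $H$ denote entropy. Then
\[
U_i(\pi_i,b_i)=\sigma\ln\sum_{a_i}e^{U_i(a_i,b_i)/\sigma}-\sigma H(\pi_i)\ge\max_{a_i}U_i(a_i,b_i)-\sigma\ln K.
\]
By Cauchy--Schwarz, \eqref{eq:prod}, and the count of coordinates in Appendix~\ref{app:test}, the product distributions of $b_i$ and $\pi_{-i}$ are within $\sqrt{|A|}\,\tau$ in $\ell_1$. Replacing $b_i$ by $\pi_{-i}$ thus changes each expected payoff by at most $\umax\sqrt{|A|}\,\tau$, which gives the bound.\hfill$\square$

\section{An Example Concerning Assumption~\ref{as:2}}\label{app:norm}

This appendix is not part of the proof. It shows that, for the joint distance, \eqref{eq:YW2} cannot replace Assumption~\ref{as:2}.

Three players, indexed modulo $3$, each choose a bit $x_i$ and a payoff-irrelevant label in $\{1,\dots,100\}$. Player $i$ earns $1$ if $x_i=0$, and $2x_{i+1}$ if $x_i=1$. Take
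\[
\sigma=1/\ln9,\qquad\tau=\sqrt2/100,\qquad f_1(u)=e^u,\qquad f_2(u)=f_3(u)=e^{u+3}.
\]
Assumption~\ref{as:1} holds when $\epsilon$ is large and $M$ is a large multiple of $100$. Suppose that $b_i$ gives probability $q$ to $x_{i+1}=1$. The smooth best response chooses $x_i=1$ with probability $p(q)=1/(1+9^{1-2q})$, together with an independent uniform label. The anticipated utility is $1+(2q-1)p(q)$. It equals $0.9$ at $q=0$, and attains its maximum $1.9$ at $q=1$.

\paragraph{Condition \eqref{eq:YW2} holds.} Take three beliefs with $q=0,\frac12,1$, each supported on at most two action profiles. Each is farther than $\tau$ from $\pi_{-i}$, whose atoms are at most $10^{-4}$. Their smooth best responses have $p(q)=0.1,\,0.5,\,0.9$, and are at least $4\tau$ apart. Each of the two beliefs $b_{ji}$ is within $\tau$ of at most one of these responses, so one of the three beliefs satisfies \eqref{eq:YW2}.

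\paragraph{Conclusion \eqref{eq:main} fails.} For $x\in\{0,1\}$, let $\beta^x$ be the belief that both opponents choose the bit $x$ and uniform labels. Two distributions on $A_{-i}$ under which the pair of labels is uniform and independent of the bits are within joint distance $\sqrt2/100=\tau$. A player who holds $\beta^0$ or $\beta^1$ is therefore always consistent. It follows that the state $z$ with beliefs $(\beta^1,\beta^0,\beta^0)$ is consistent and attains the max-min value $f_1(1.9)$.

In the stationary chain, the probability flow into the set $\{b_2=\beta^1\}$ equals the flow out of it. Bounding the former from below and the latter from above gives
\[
\mu_z^\xi\,\gamma_2\lambda\,\xi^{f_2(0.9)}\le\xi^{f_2(1.9)}+|A_{-2}|\,\xi^{\bar u}.
\]
Since $\bar u>f_2(1.9)>f_2(0.9)$, we get $\mu_z^\xi\to0$. Thus $z$ belongs to the right side of \eqref{eq:main} but is not stochastically stable.

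\end{document}
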